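# Distributed Derivative-Free Optimization of Lipschitz Objectives with Near-Optimal Evaluation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** To obtain finite-time guarantees for large nonsmooth black-box problems, we study sums of $N$ Lipschitz functions, each of at most $d$ variables, coupled by arbitrary linear equality constraints. Fasiku and Tang showed that a two-level ADMM reaches an approximate Clarke stationary point of such a problem. Their theorem gives no rate and assumes an unproved bound on subgradients in terms of the trust-region radius. We dispense with that assumption and determine the evaluation complexity up to logarithmic factors. A deterministic trust-region method comes within distance $\delta$ of an exactly feasible Clarke $\epsilon$-KKT point in $O(\log(\Delta/(\epsilon\delta)))$ rounds and $\widetilde O_d(N(G/\epsilon)^d)$ evaluations, where $G$ is the Lipschitz constant and $\Delta$ the initial gap. Conversely, every randomized method needs $\Omega_d(N(G/\epsilon)^d)$ evaluations, even if it receives derivatives. Exponent $d-1$ suffices for uncoupled blocks, so the coupling makes the problem strictly harder. The trust-region method requires the coordinator to solve an explicit nonconvex problem. We also give a method that uses only convex coordination and attains approximate feasibility.

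## 1 Introduction

### 1.1 Background

Derivative-free optimization (DFO) is used when an objective comes from a simulation or an experiment, and its cost is usually measured in function evaluations [2]. For smooth objectives, a sufficiently accurate local model converts function values into a bound on the gradient. For Lipschitz objectives, trust-region methods approach Clarke stationary points asymptotically [3], but a small radius does not by itself certify a small subgradient.

Dimension is a second obstacle. Even getting near an approximately stationary point of a general Lipschitz function takes exponentially many evaluations in the number of variables [4]. Many large problems, however, consist of small black boxes joined by known linear relations [5]. This paper determines how much that structure helps.

### 1.2 Problem Description

We consider the problem studied by Fasiku and Tang [1]:

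$$
\min\ \sum_{i=1}^N f_i(x_i)+g(\bar x)\qquad\text{s.t.}\qquad \sum_{i=1}^N A_ix_i+B\bar x=b. \tag{1}
$$

Agent $i$ can evaluate the black box $f_i:\mathbb R^{n_i}\to\mathbb R$, where $n_i\le d$. A coordinator knows $g$ and the constraints. The matrices and the dimension of $\bar x$ are unrestricted.

We treat $\bar x$ as block $0$ by setting $x_0=\bar x$, $f_0=g$ and $A_0=B$. For $x=(x_0,\dots,x_N)$, write

$$
F(x)=\sum_{i=0}^Nf_i(x_i),\qquad \mathcal Ax=\sum_{i=0}^NA_ix_i,\qquad \|x\|_\Sigma=\sum_{i=0}^N\|x_i\|,
$$

where $\|\cdot\|$ is the Euclidean norm. The feasible set is $\mathcal X=\{x:\mathcal Ax=b\}$.

### 1.3 Relevant Literature

Theorem 1 of [1] builds on the two-level ADMM of [6, 7] and asserts finite termination at an approximate KKT point of (1). Its nonsmooth part rests on Assumption 8 of [1], which its authors describe as ad hoc. That assumption requires $\operatorname{dist}(0,\partial_Ch(x))$ to be at most a constant times the final trust-region radius, for each subproblem objective $h$. For $h(x)=|x-c|$ and a small radius, the solver must therefore stop exactly at $c$. In fact, no bounded number of evaluations guarantees a small subgradient of a general Lipschitz function [4, 8]. An unconditional complexity bound must allow some distance $\delta>0$ from the stationary point.

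This criterion is called near-approximate stationarity. Kornowski and Shamir [4] proved that, without structure, its complexity is exponential in the total dimension. Most later work uses the weaker Goldstein criterion, which averages subgradients taken at different points [8, 9]. For that criterion, Kornowski [10] proved an $\Omega(\delta^{-1}\epsilon^{-3})$ bound for zero-respecting methods. Ding and Yuan [11, 12] proved that deterministic methods need exponentially many calls in the total dimension, with or without constraints.

Structured DFO methods include [5], the penalty decomposition method of [13], and the branch-and-bound method of [14], which branches on a few coupling variables. We know of no earlier matching upper and lower bounds for Clarke stationarity in (1).

Several of our tools are borrowed. The stopping certificate is Ekeland's principle [15], and the models are McShane's Lipschitz extensions [16]. Trapping a stationary point while slowly raising a slope parameter is due to Bubeck and Mikulincer [17] and Hollender and Zampetakis [18]. Certifying a trap by approximate global minimization appears in [19]. Our lower bound takes from [4] the idea of a narrow descent channel that starts at a hidden univariate minimizer.

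### 1.4 Summary of Contributions

**1. A Clarke guarantee without the radius assumption.** Algorithm 1 applies to locally Lipschitz, lower bounded objectives, given bounds $G$ and $\Delta$. It keeps exact feasibility. Its evaluation count is nearly linear in $N$ and polylogarithmic in $1/\delta$, and the exponent of $G/\epsilon$ is the dimension of one block (Theorem 1).

**2. A matching lower bound.** Every randomized method needs $\Omega_d(N(G/\epsilon)^d)$ evaluations (Theorem 2). For $d\ge2$, this holds with $g=0$. The proof uses linear coupling to build a channel in $d+1$ variables out of $d$-variable black boxes.

**3. A method with convex coordination.** Algorithm 2 uses only block polling and the $\bar x$-update assumed in [1]. It also avoids the radius assumption and has an explicit evaluation bound.

Section 2 fixes the stationarity concept. Section 3 presents and analyzes the algorithms, Section 4 constructs the worst-case examples, and Section 5 concludes.

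## 2 Preliminaries

### 2.1 Approximate Clarke Stationarity

Let $\partial_C$ denote the Clarke subdifferential. A point $x$ is an **$\epsilon$-KKT point** if $x\in\mathcal X$ and some multiplier $y$ satisfies

$$
\operatorname{dist}\big(-A_i^\top y,\ \partial_Cf_i(x_i)\big)\le\epsilon,\qquad i=0,\dots,N. \tag{2}
$$

A **$(\delta,\epsilon)$-solution** is a point within $\|\cdot\|_\Sigma$-distance $\delta$ of an $\epsilon$-KKT point.

Condition (2) is the stationarity condition of [1], measured block by block. To bound the Euclidean norm of the whole residual, replace $\epsilon$ by $\epsilon/\sqrt{N+1}$. Our upper bounds then remain polynomial in $N$ for fixed $d$.

We use standard facts from [20, Chapter 2]. A local minimizer $x$ of a locally Lipschitz function $H$ on $\mathcal X$ satisfies $0\in\partial_CH(x)+\operatorname{range}(\mathcal A^\top)$. Also, $\partial_C(H_1+H_2)\subseteq\partial_CH_1+\partial_CH_2$. In particular, $\partial_CF(x)\subseteq\prod_i\partial_Cf_i(x_i)$.

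### 2.2 A Certificate Based on Function Values

**Lemma 1 (Ekeland certificate).** *Let $F$ be locally Lipschitz and bounded below. Suppose that $x\in\mathcal X$, $0\le\mu<\epsilon$, and*

$$
F(z)\ge F(x)-\mu\|z-x\|_\Sigma-\eta\qquad\text{for all }z\in\mathcal X. \tag{3}
$$

*Then $x$ is an $(\eta/(\epsilon-\mu),\epsilon)$-solution.*

*Proof.* The coercive function $F+\epsilon\|\cdot-x\|_\Sigma$ has a minimizer $x^*$ on $\mathcal X$. Its optimality condition gives (2) at $x^*$. Moreover,

$$
F(x^*)+\epsilon\|x^*-x\|_\Sigma\le F(x)\le F(x^*)+\mu\|x^*-x\|_\Sigma+\eta,
$$

which bounds the distance. ∎

A *$\kappa$-net* of a set is a subset that comes within distance $\kappa$ of each of its points. Let $\kappa\le1$. By volume comparison for a maximal $\kappa$-separated subset, the unit ball of $\mathbb R^n$ has a $\kappa$-net that contains $0$ and has at most $(1+2/\kappa)^n$ points. Likewise, the unit sphere has a $\kappa$-net with at most $2n(1+2/\kappa)^{n-1}$ points.

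## 3 Proposed Algorithms

### 3.1 Overview

Fix tolerances $\epsilon,\delta>0$.

**Assumption 1.** The functions $f_0,\dots,f_N$ are locally Lipschitz and bounded below. We are given $x^0\in\mathcal X$ and $\Delta\ge F(x^0)-\sum_{i=0}^N\inf f_i$. We are also given $G$ such that each $f_i$, $i\ge1$, is $G$-Lipschitz on the ball of radius $8\Delta/\epsilon$ about $x_i^0$.

Finite values of $\Delta$ and $G$ always exist, and finding $x^0$ requires only linear algebra. By enlarging the bounds, we assume that $\epsilon\delta\le\Delta$ and $\epsilon\le G$.

Algorithm 1 maintains (3). Each round halves $\eta$ and increases $\mu$ slightly. Each agent samples densely near its current point and more sparsely farther away. The block errors then add up to a small multiple of the radius, however the total displacement is divided among the blocks.

> **Algorithm 1: Distributed trust-region DFO**
>
> **Initialization.** Set $J=\lceil\log_2(2\Delta/(\epsilon\delta))\rceil$, $\theta=\epsilon/(4J)$, $\kappa=\theta/(24G)$, and
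> $$\eta_k=2^{-k}\Delta,\qquad \mu_k=\epsilon/4+k\theta,\qquad R_k=\min\{\eta_k/\theta,\ 4\Delta/\epsilon\}.$$
> Let $D_i\ni0$ be a $\kappa$-net of the unit ball of $\mathbb R^{n_i}$, as in Section 2.2. Perform Steps 1 and 2 for $k=0,\dots,J-1$, and return $x^J$.
>
> **Step 1 (Agents, in parallel).** Agent $i$ evaluates $f_i$ on the set $Y_i^k$ and reports the model $m_i^k$, where
> $$Y_i^k=x_i^k+\bigcup_{j=0}^{\lceil\log_2N\rceil}2^{-j}R_kD_i,\qquad m_i^k(u)=\min_{p\in Y_i^k}\{f_i(p)+G\|u-p\|\}.$$
>
> **Step 2 (Coordinator).** Let $Z^k=\{z\in\mathcal X:\|z_i-x_i^k\|\le R_k\text{ for all }i\}$ and
> $$M^k(z)=g(z_0)+\sum_{i=1}^Nm_i^k(z_i)+\mu_{k+1}\|z-x^k\|_\Sigma.$$
> Choose $x^{k+1}\in Z^k$ such that $M^k(x^{k+1})\le M^k(x^k)$ and $M^k(x^{k+1})\le\min_{Z^k}M^k+\eta_k/4$.

Step 2 uses no black-box evaluations, but it is a nonconvex problem. Section 3.3 discusses its cost. When it is too expensive, Algorithm 2 is available under a weaker form of Assumption 6 of [1].

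**Assumption 2.** The function $g$ is convex, and a minimizer of $g(x_0)+\frac\beta2\|Bx_0+v\|^2$ is available for every $v$ and every $\beta>0$.

For a feasibility tolerance $\nu>0$, define

$$
a=\max_{0\le i\le N}\|A_i\|,\quad \beta=\frac{2\Delta}{\nu^2},\quad P(x)=F(x)+\frac\beta2\|\mathcal Ax-b\|^2,\quad y(x)=\beta(\mathcal Ax-b).
$$

Minimizing $P$ is the relaxed problem of [1, 6], with the outer multiplier set to zero and the slack eliminated.

> **Algorithm 2: Block polling with convex coordination**
>
> **Initialization.** Set $x=x^0$ and $r=\min\{\delta/N,\ \epsilon/(2\beta a^2)\}$, omitting the second term if $a=0$. Let $U_i$ be an $\epsilon/(12G)$-net of the unit sphere of $\mathbb R^{n_i}$, as in Section 2.2.
>
> **Step 1.** Replace $x_0$ by a minimizer of $P$ over block $0$.
>
> **Step 2.** For $i=1,\dots,N$ in turn, move $x_i$ to $x_i+ru$ if some $u\in U_i$ satisfies
> $$f_i(x_i+ru)-f_i(x_i)+r\langle A_i^\top y(x),u\rangle<-\epsilon r/2.$$
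> Each agent reuses its stored function values until it moves.
>
> **Step 3.** If no agent moved, return $(x,y(x))$. Otherwise go to Step 1.

### 3.2 Convergence Analysis

**Lemma 2 (Model accuracy).** *Suppose that Assumption 1 holds and $\|x^k-x^0\|_\Sigma\le4\Delta/\epsilon$. Let $E(z)=\sum_{i=1}^N(m_i^k(z_i)-f_i(z_i))$. Then $E\ge0$ on $Z^k$, $E(x^k)=0$, and $E(z)\le\eta_k/4$ whenever $\|z-x^k\|_\Sigma\le R_k$.*

*Proof.* All points involved lie in the balls of Assumption 1. Hence, for $t_i:=\|z_i-x_i^k\|\le R_k$,

$$
0\le m_i^k(z_i)-f_i(z_i)\le2G\operatorname{dist}(z_i,Y_i^k).
$$

Since $x_i^k\in Y_i^k$, the first two claims follow.

Take the largest $j\le\lceil\log_2N\rceil$ with $t_i\le2^{-j}R_k$. Either $2^{-j}R_k<2t_i$ or $2^{-j}R_k\le R_k/N$. In both cases, $\operatorname{dist}(z_i,Y_i^k)\le\kappa(2t_i+R_k/N)$. If $\sum_it_i\le R_k$, summation gives

$$
E(z)\le6G\kappa R_k=\theta R_k/4\le\eta_k/4.\qquad∎
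$$

**Lemma 3 (Contraction of the certificate).** *Under Assumption 1, the iterates of Algorithm 1 satisfy, for $k=0,\dots,J$,*

$$
F(x^k)+\tfrac\epsilon4\|x^k-x^0\|_\Sigma\le F(x^0), \tag{4}
$$

$$
F(z)\ge F(x^k)-\mu_k\|z-x^k\|_\Sigma-\eta_k\qquad\text{for all }z\in\mathcal X. \tag{5}
$$

*Proof.* Both statements hold for $k=0$. Assume them for some $k<J$. By (4), Lemma 2 applies. Put $H(z)=F(z)+\mu_{k+1}\|z-x^k\|_\Sigma$, so that $M^k=H+E$. Then

$$
H(x^{k+1})\le M^k(x^{k+1})\le M^k(x^k)=F(x^k). \tag{6}
$$

Since $\mu_{k+1}\ge\epsilon/4$, this proves (4) for $k+1$.

Next we show that

$$
H(x^{k+1})\le H(z)+\eta_k/2\qquad\text{for all }z\in\mathcal X. \tag{7}
$$

Let $t=\|z-x^k\|_\Sigma$. At least one of three cases occurs.

- If $t\le R_k$, then $H(x^{k+1})\le M^k(z)+\eta_k/4\le H(z)+\eta_k/2$, by Step 2 and Lemma 2.
- If $t>\eta_k/\theta$, then (5) gives $H(z)\ge F(x^k)+\theta t-\eta_k\ge F(x^k)$.
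- If $t>4\Delta/\epsilon$, then $H(z)\ge F(z)+\Delta\ge F(x^0)\ge F(x^k)$.

In the last two cases, (7) follows from (6). Finally, (7) and the triangle inequality give

$$
F(z)\ge F(x^{k+1})-\mu_{k+1}\|z-x^{k+1}\|_\Sigma-\eta_k/2,
$$

which is (5) for $k+1$. ∎

**Lemma 4 (Termination of block polling).** *Under Assumptions 1 and 2, the agents in Algorithm 2 make at most*

$$
S=\frac{4\Delta}{\epsilon r}=\max\left\{\frac{4N\Delta}{\epsilon\delta},\ \frac{16a^2\Delta^2}{\epsilon^2\nu^2}\right\}
$$

*moves in total. The output $(x,y)$ satisfies $\|\mathcal Ax-b\|\le\nu$. There is a point $x^*$ with $x_0^*=x_0$ and $\|x^*-x\|_\Sigma\le\delta$ such that $(x^*,y)$ satisfies (2).*

*Proof.* Step 1 does not increase $P$. Each move decreases it by at least $\epsilon r/2-\beta a^2r^2/2\ge\epsilon r/4$. Since $P(x^0)=F(x^0)$, there are at most $S$ moves, and $\frac\beta2\|\mathcal Ax-b\|^2\le\Delta$ throughout. Each agent travels at most $rS=4\Delta/\epsilon$. As $r\le\Delta/\epsilon$, its polling ball stays in the region where $f_i$ is $G$-Lipschitz.

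No agent moves in the last sweep, so Step 1 gives $-B^\top y\in\partial g(x_0)$. Fix $i\ge1$ and put $v=A_i^\top y$. If $v\ne0$, the failed test at the net point nearest to $-v/\|v\|$ gives $\frac{11}{12}\|v\|\le G+\epsilon/2$. Thus $\|v\|\le2G$, and $\phi=f_i+\langle v,\cdot\rangle$ is $3G$-Lipschitz on the polling ball.

Since all tests failed, every $z$ with $\|z-x_i\|=r$ satisfies

$$
\phi(z)\ge\phi(x_i)-\frac{\epsilon r}2-3G\,\frac{\epsilon r}{12G}>\phi(x_i)-\epsilon r.
$$

Therefore $\phi+\epsilon\|\cdot-x_i\|$ attains its minimum over the ball at an interior point $x_i^*$. There, $\operatorname{dist}(-v,\partial_Cf_i(x_i^*))\le\epsilon$. The total displacement is at most $Nr\le\delta$. ∎

These lemmas combine into our replacement for Theorem 1 of [1].

**Theorem 1 (Convergence and evaluation complexity).** *Let Assumption 1 hold, with arbitrary matrices $A_i$ and $B$.*

*(i) Algorithm 1 returns a feasible $(\delta,\epsilon)$-solution after $J=\lceil\log_2(2\Delta/(\epsilon\delta))\rceil$ rounds. Agent $i$ makes at most*

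$$
J\,\big(1+\lceil\log_2N\rceil\big)\left(1+\frac{192\,J\,G}{\epsilon}\right)^{n_i}
$$

*evaluations. Moreover, $F(x^J)\le F(z)+\frac\epsilon2(\|z-x^J\|_\Sigma+\delta)$ for every feasible $z$.*

*(ii) If Assumption 2 also holds, Algorithm 2 returns a pair $(x,y)$ as in Lemma 4. It uses at most $S+1$ sweeps and*

$$
(N+S)\left(1+2d\,(1+24G/\epsilon)^{d-1}\right)
$$

*evaluations in total.*

*(iii) Suppose that each $\nabla f_i$, $0\le i\le N$, is $L$-Lipschitz on the ball of radius $8\Delta/\epsilon$ about $x_i^0$, and that $\delta\le\epsilon/L$. Then, in both (i) and (ii), the returned point itself satisfies (2) with tolerance $2\epsilon$. In (ii), smoothness of $g$ is not needed.*

*Proof.* We have $\mu_J=\epsilon/2$ and $\eta_J\le\epsilon\delta/2$. Part (i) follows from Lemmas 1 and 3 and the bound $|D_i|\le(1+2/\kappa)^{n_i}$. For (ii), the agents occupy at most $N+S$ positions, and a position of agent $i$ costs at most $1+|U_i|$ evaluations. For (iii), moving a block by at most $\delta$ changes its gradient by at most $\epsilon$. ∎

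**Remark 1.** With no constraints and $g=0$, part (ii) gives a $(\delta,\epsilon)$-solution in $O_d\big(N\frac{\Delta}{\epsilon\delta}(G/\epsilon)^{d-1}\big)$ evaluations. With constraints, the point $x^*$ of Lemma 4 is only approximately feasible. Section 4 shows that exact feasibility forces the exponent $d$.

### 3.3 Parameter Tuning

*Accuracy of the coordinator.* Suppose that block $0$ is absent and the constraints only equate coordinates of blocks that are adjacent in a tree. The arrowhead, Rosenbrock and consensus examples of [1] take this form after $\bar x$ is eliminated.

Round each coordinate of $z-x^k$ toward zero to a multiple of $\eta_k/(8GN\sqrt d)$. This keeps $z$ in $Z^k$ and changes $M^k$ by at most $\eta_k/4$, because each block term is $2G$-Lipschitz. Each block then has at most $(1+64\sqrt d\,NJG/\epsilon)^d$ states. Dynamic programming on the tree therefore performs Step 2 in a number of operations polynomial in $N$, $J$ and $G/\epsilon$, for fixed $d$. We claim no such bound for general matrices.

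*An explicit multiplier.* Theorem 1(i) guarantees that a multiplier exists. To compute one, drop the constraint and add $\frac\beta2\|\mathcal Az-b\|^2$ to $M^k$. Lemmas 1–3 then hold with $P$ in place of $F$ and the whole space in place of $\mathcal X$.

By (4), $\|\mathcal Ax^J-b\|\le\nu$. The point $x^*$ of Lemma 1 satisfies (2) with multiplier $y(x^*)$, and $\|A_i^\top(y(x^J)-y(x^*))\|\le\beta a^2\delta$. For $\delta\le\epsilon/(\beta a^2)$, the known vector $y(x^J)$ is thus a multiplier at $x^*$ with tolerance $2\epsilon$. The evaluation count depends only polylogarithmically on $1/\nu$.

## 4 Worst-Case Examples

We now allow an algorithm unlimited computation, randomization, and a *local oracle*. One call selects a block $i\ge1$ and a point. It returns any information determined by $f_i$ on arbitrarily small neighborhoods of that point, such as the value and the whole subdifferential.

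A cone of aperture $1/K$ inside one block occupies a fraction of order $K^{-(d-1)}$ of the directions. To obtain $K^{-d}$, we place a descent channel in $d+1$ variables and let the black boxes reveal it only on isolated cubes. Pairs of blocks take turns. One pair rests in a cube and supplies descent, while other pairs travel to their next cubes. A traveling pair contributes nothing because its two objectives cancel.

Auxiliary symbols in this section are independent of those in Section 3. The letter $C$ denotes constants that depend only on $d$. For an integer $K\ge200$, set

$$
\omega=\frac1{4K},\qquad \mathcal W=\{\omega,2\omega,\dots,K\omega\}^d,\qquad Q=\left\lfloor\frac{K^d}{100}\right\rfloor,\qquad n=2K^d,\qquad T=4^n.
$$

An instance is indexed by signs $\sigma\in\{\pm1\}^n$ and a direction $w\in\mathcal W$.

### 4.1 A hidden univariate minimizer

Define

$$
c_0=0,\qquad c_k=c_{k-1}+2\sigma_k4^{n-k},\qquad I_k=[c_k-4^{n-k},\ c_k+4^{n-k}].
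$$

Given $I_{k-1}$, the two possible intervals $I_k$ are disjoint and lie in its interior. The center $c_n$ is an integer.

For $\vartheta\in[0,1/4]$, let $h_{\sigma,\vartheta}$ equal $|z|$ outside $I_0$, equal $4^{n-k}$ at both endpoints of $I_k$ for $0\le k\le n$, and vanish at $c_n+\vartheta$. Interpolate linearly between these points. The function decreases to the left of $c_n+\vartheta$ and increases to the right, with slopes of magnitude in $[3/5,3]$. Outside $I_k$, it depends only on $\sigma_1,\dots,\sigma_k$.

**Lemma 5.** *Let $\sigma$ be uniform. A deterministic algorithm making at most $Q$ calls to $h_{\sigma,0}$ queries a point of $I_n$ with probability at most $1/100$.*

*Proof.* Reveal the signs in order as they are needed. When $z$ is queried and $k$ signs are known, reveal further signs, increasing $k$, until $z\notin I_k$ or $k=n$. The revealed signs determine the answer.

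Each new sign ends this process with conditional probability at least $1/2$. Thus at most $2Q$ signs are revealed in expectation over the whole run. A query in $I_n$ reveals all $n$ signs, which has probability at most $2Q/n\le1/100$. ∎

### 4.2 Nonlinear relations from linear coupling

A *circuit* has an input vector $u$, gate variables $p=(p_1,p_2,\dots)$, and output terms. Gate $s$ is an equation

$$
E_s(u,p):=p_s-\varphi_s(\ell_s)=0,
$$

where $\varphi_s\in C^1(\mathbb R)$ and $\ell_s$ is a linear form in $u,p_1,\dots,p_{s-1}$. Output term $j$ is $H_j(L_j(u,p))$, where $L_j$ is linear. Let $\Pi(u)=(u,p)$ be the solution of the gate equations. The map $\Pi$ is $C^1$.

A circuit defines an instance of (1) with $x_0=(u,p)$ and $g=0$. Each output becomes a block constrained to equal $L_jx_0$, with objective $H_j$. Each gate becomes a two-variable block constrained to equal $(p_s,\ell_s)$, with the exact penalty objective $\Gamma_s|p_s-\varphi_s(\ell_s)|$. All constraints are homogeneous.

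**Lemma 6.** *Suppose that the numbers of inputs, gates and outputs, the norms of $\ell_s$ and $L_j$, and the Lipschitz constants of $\varphi_s$ are at most $C$. Suppose also that each $H_j$ is $CK$-Lipschitz. Then there are a constant $C'$ and weights $\Gamma_s\le C'K$, determined by these bounds, with the following property. For $\epsilon'\le1$, every $\epsilon'$-KKT point has $x_0=\Pi(u)$ and*

$$
\Big\|\sum_j(L_j\Pi'(u))^\top\zeta_j\Big\|\le C'\epsilon'\qquad\text{for some }\zeta_j\in\partial_CH_j(L_jx_0). \tag{8}
$$

*Proof.* A subgradient of the objective of gate block $s$ has the form $\lambda_s(1,-\varphi_s'(\ell_s))$ with $|\lambda_s|\le\Gamma_s$. If $E_s\ne0$, then $|\lambda_s|=\Gamma_s$.

By (2), the multiplier of each block's constraint is within $\epsilon'$ of the negative of a subgradient of that block. Substituting into condition (2) for block $0$ gives

$$
\Big\|\sum_jL_j^\top\zeta_j+\sum_s\lambda_s\nabla E_s(x_0)\Big\|\le C\epsilon'. \tag{9}
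$$

We have $\partial E_s/\partial p_s=1$, and earlier gates do not involve $p_s$. The $p_s$-component of (9) therefore gives

$$
|\lambda_s|\le C_1\Big(K+\sum_{s'>s}\Gamma_{s'}\Big),
$$

where $C_1$ does not depend on $K$ or on the weights.

Working backward from the last gate, define $\Gamma_s$ to be twice the right-hand side. Then $\Gamma_s\le C'K$ and $|\lambda_s|<\Gamma_s$, so every gate equation holds. Finally, $\|\Pi'(u)\|\le C$, and $\Pi'(u)^\top\nabla E_s(x_0)=0$ because $E_s\circ\Pi\equiv0$. Applying $\Pi'(u)^\top$ to the vector in (9) gives (8). ∎

### 4.3 A coupled problem with a hidden channel

**The bump.** Let $e$ be the first coordinate vector of $\mathbb R^d$. We need $\Psi\in C_c^\infty(\mathbb R^d)$ whose derivative $\psi=\partial_1\Psi$ satisfies

$$
\psi(\xi)=\|\xi\|^2-2\ \text{ if }\|\xi\|^2\le2,\qquad \psi(\xi)\ge-\tfrac12\ \text{ otherwise}. \tag{10}
$$

To construct it, let $\psi_0$ be $\|\xi\|^2-2$ times a nonnegative smooth cutoff equal to $1$ on $\{\|\xi\|^2\le2\}$. Put $I(\xi_2,\dots,\xi_d)=\int\psi_0\,d\xi_1$. Choose a smooth probability density $\varsigma$, compactly supported in $(2,\infty)$, with $\sup|I|\cdot\sup\varsigma\le1/2$. Then $\psi=\psi_0-I\varsigma(\xi_1)$ satisfies (10) and integrates to zero in $\xi_1$. Its primitive $\Psi=\int_{-\infty}^{\xi_1}\psi$ therefore has compact support.

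Fix $\rho\ge1$ with $\operatorname{supp}\Psi\subseteq[-\rho,\rho]^d$, and set $\Lambda=4\rho/\omega$.

**The channel function.** Choose a smooth $\chi\ge0$, compactly supported in $(1/2,2)$, with $\sum_{j\in\mathbb Z}\chi(t/2^j)=1$ for $t>0$. For $0\le j\le2n$, let $\alpha_j(t)=(t-1)\chi(t/2^j)$. Then $|\alpha_j|\le2^{j+1}$ and $|\alpha_j'|\le C$, and each $t$ lies in at most two of the supports. On $[1,T]$ we have $\alpha_j\ge0$, $\sum_j\alpha_j=t-1$ and $\sum_j\alpha_j'=1$.

For $\kappa\in(0,1/2]$, define

$$
V(t,\xi)=\sum_{j=0}^{2n}\frac{2^j}\kappa\Big[\Psi\big(\xi+\kappa2^{-j}\alpha_j(t)e\big)-\Psi(\xi)\Big].
$$

Its derivatives are

$$
\partial_tV=\sum_j\alpha_j'\,\psi(\xi+\kappa2^{-j}\alpha_je),\qquad
\nabla_\xi V=\sum_j\alpha_j\int_0^1\nabla\psi(\xi+\theta\kappa2^{-j}\alpha_je)\,d\theta.
$$

Hence $|\partial_tV|\le C_0$ everywhere, for some $C_0=C_0(d)$. Each shift has length at most $2\kappa$, so we can fix $\kappa=\kappa(d)$ small enough that

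$$
|\partial_tV-\psi(\xi)|\le\frac1{10},\qquad \|\nabla_\xi V-(t-1)\nabla\psi(\xi)\|\le\frac{t-1}{10}\qquad(1\le t\le T). \tag{11}
$$

**The black box.** With $\mathbf 1$ the all-ones vector, define

$$
\Theta_w(x)=\sum_{j=0}^{2n}\frac{2^j}\kappa\,\Psi\big(\Lambda(2^{-j}x-3\cdot\mathbf 1-w)\big),\qquad x\in\mathbb R^d.
$$

Term $j$ is supported in the cube

$$
2^j\big(3\cdot\mathbf 1+w+[-\omega/4,\omega/4]^d\big)\subseteq2^j[3,7/2]^d. \tag{12}
$$

These cubes are disjoint for distinct pairs $(j,w)$. Thus $\Theta_w$ is smooth, $CK$-Lipschitz and bounded in absolute value by $CT$. Its supports for different $w$ are disjoint.

**The gates.** The inputs are $t\in\mathbb R$ and $v,z\in\mathbb R^d$. We use three groups of univariate gates.

First, compute $\pi(z_l)$ for $l=1,\dots,d$. Here $\pi$ is a fixed $1$-periodic, $1$-Lipschitz, $C^1$ function equal to the identity on $[0,1/4]$.

Second, let $\varrho(y)=|y|$ for $|y|\ge1/4$ and $\varrho(y)=2y^2+1/8$ otherwise. Compute

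$$
\tilde v_l=\tfrac12\big(\varrho(v_l+t)-\varrho(v_l-t)\big).
$$

For $t\ge1/2$, this is nondecreasing in $v_l$, satisfies $|\tilde v_l|\le t$, and equals $v_l$ when $|v_l|\le t/2$. Consequently, $\tilde v=v$ whenever either vector has maximum norm less than $t/2$.

Third, for $k\in\{0,1,2,3\}$, let $\mathcal J_k=\{0\le j\le2n:j\equiv k\bmod4\}$. Choose $C^1$ functions such that, for every $j\in\mathcal J_k$,

$$
\varphi_{k,1}(t)=3\cdot2^j\quad\text{and}\quad\varphi_{k,2}(t)=8\cdot4^j/t\qquad\text{on }[2^{j-1},2^{j+1}],
$$

$$
\varphi_{k,3}(y)=y^2/2^j\qquad\text{on }[2^{j+1},18\cdot2^j].
$$

On interval $j$, the prescribed values are $O(2^j)$ and the derivatives are $O(1)$. The gap to the next interval has length at least $2^j$. Cubic Hermite interpolation across the gaps, with affine extension at both ends, therefore gives Lipschitz constants bounded by an absolute constant. Compute

$$
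\tau_k=\frac\kappa\Lambda\sum_{j\in\mathcal J_k}\alpha_j(t),\qquad
X_{k,l}=\varphi_{k,1}(t)+\frac{\varphi_{k,3}(\varphi_{k,2}(t)+\tilde v_l)-\varphi_{k,3}(\varphi_{k,2}(t)-\tilde v_l)}{32}.
$$

**The outputs.** Put $\gamma=1/(20d)$ and $X_k=(X_{k,l})_{l=1}^d$. The output terms are:

1. $h_{\sigma,w_l}(z_l)$, for $l=1,\dots,d$;
2. $\Theta_w(X_k+\tau_ke)$ and $-\Theta_w(X_k)$, for $k=0,\dots,3$;
3. $\gamma\max\{0,\ |v_l-\pi(z_l)|-(t-1)\}$, for $l=1,\dots,d$, regarded as a function of the two variables $t$ and $v_l-\pi(z_l)$;
4. $\max\{t-1,\ (C_0+1)(1-t)\}$;
5. the zero function of $v_1$.

This circuit meets the hypotheses of Lemma 6. Denote the resulting instance by $\mathcal I(\sigma,w)$. It has $N_0\le C$ blocks besides block $0$, each of dimension at most $\max\{d,2\}$. Only the objectives in items 1 and 2 depend on $(\sigma,w)$.

Start at $t=1$ and $v=z=0$, with all gate equations satisfied. The gate objectives and items 3–5 are nonnegative and vanish there. Items 1 and 2 start within $CT$ of their infima. The initial gap of Assumption 1 is therefore at most $CT$.

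**Lemma 7 (Location of the KKT points).** *There is $\epsilon_0=\epsilon_0(d)>0$ such that every $\epsilon_0$-KKT point of $\mathcal I(\sigma,w)$ satisfies $t>T$ and $\|v/t-w\|_\infty\le\omega/2$.*

*Proof.* Let $U(t,v)$ be the sum of the eight terms in item 2 when the gate equations hold. It is a $C^1$ function. We first show that

$$
U(t,v)=V(t,\xi)\quad\text{for }t>0,\qquad\text{where }\xi=\Lambda(v/t-w). \tag{13}
$$

Pair $k$ cancels unless $t\in(2^{j-1},2^{j+1})$ for some $j\in\mathcal J_k$. In that case $\varphi_{k,2}(t)\pm\tilde v_l\in[2^{j+1},18\cdot2^j]$, and so

$$
X_k=2^j(3\cdot\mathbf 1+\tilde v/t)\in2^j[2,4]^d,\qquad |\tau_k|\le2^j/16.
$$

By (12), only term $j$ of $\Theta_w$ can be nonzero at $X_k$ or at $X_k+\tau_ke$. The pair thus equals term $j$ of $V(t,\Lambda(\tilde v/t-w))$. This term vanishes unless $\|\tilde v/t-w\|_\infty\le\omega/2$, and the same is true with $v$ in place of $\tilde v$. Either inequality forces $\tilde v=v$. This proves (13), and it shows that $U$ vanishes outside the compact channel

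$$
\mathcal C=\{(t,v):1/2\le t\le2T,\ \|v/t-w\|_\infty\le\omega/2\}.
$$

Choose $\epsilon_0\le1$ so that the right-hand side of (8) is at most $\gamma/(2\sqrt d)$. The vector $r$ bounded in (8) has components

$$
r_t=\beta-\gamma\sum_la_l+\partial_tU,\qquad r_v=\gamma q+\nabla_vU,\qquad r_{z_l}=\zeta_l-\gamma q_l\pi'(z_l).
$$

Here $\zeta_l$, $\gamma(-a_l,q_l)$ and $\beta$ are subgradients of items 1, 3 and 4, respectively, with $0\le a_l\le1$ and $|q_l|\le1$.

The last components give $|\zeta_l|\le2\gamma<3/5$. Hence $z_l=c_n+w_l$ and $\pi(z_l)=w_l$. Write $s=t-1$. When $s\ge0$, the form of item 3 gives

$$
q_l(v_l-w_l)\ge0,\qquad q_l=0\ \text{ if }|v_l-w_l|<s,\qquad |q_l|=1\ \text{ if }|v_l-w_l|>s. \tag{14}
$$

Inside $\mathcal C$, take the inner product of $(r_t,r_v)$ with $(1,v/t)$, a direction that keeps $\xi$ fixed. Outside $\mathcal C$, use $r_t$ alone. Since $\|v/t\|_\infty\le1/2$ in $\mathcal C$, we obtain

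$$
|\beta+\partial_tV|\le\tfrac15\ \text{ in }\mathcal C,\qquad |\beta|\le\tfrac15\ \text{ outside }\mathcal C. \tag{15}
$$

**Case 1 ($t<1$).** Here $\beta=-(C_0+1)$, which contradicts (15).

**Case 2 ($t=1$).** Since $U(1,\cdot)\equiv0$, we have $r_v=\gamma q$ and hence $\|q\|<1$. By (14), $v=w$, so the point lies in $\mathcal C$ with $\xi=0$. Now (10), (11) and $\beta\le1$ give $\beta+\partial_tV\le-9/10$. This contradicts (15).

**Case 3 ($t>1$).** Here $\beta=1$, so (15) places the point in $\mathcal C$. It remains to exclude $t\le T$.

Suppose that $t\le T$. Then (11) and (15) give $|1+\psi(\xi)|\le3/10$. By (10), $0.7\le\|\xi\|^2\le1.3$ and $\nabla\psi(\xi)=2\xi$. Using (11) again,

$$
\langle\nabla_vU,\xi\rangle\ge\frac{\Lambda s}t\left(2\|\xi\|^2-\frac{\|\xi\|}{10}\right)\ge\frac{\Lambda s}t.
$$

We also have $v_l-w_l=sw_l+t\xi_l/\Lambda$, with $|sw_l|\le s/4$. Whenever $|v_l-w_l|\ge s$, the numbers $\xi_l$ and $v_l-w_l$ therefore have the same sign. By (14), $q_l\xi_l\ge0$ for every $l$.

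Choose $l$ with $|\xi_l|=\|\xi\|_\infty$. If $\Lambda s/t\ge|\xi_l|/2$, then $\langle r_v,\xi\rangle\ge|\xi_l|/2$. Otherwise $|v_l-w_l|>2s-s/4>s$, so $q_l\xi_l=|\xi_l|$ and $\langle r_v,\xi\rangle\ge\gamma|\xi_l|$. In both cases $\|r_v\|\ge\gamma/\sqrt d$, which contradicts the choice of $\epsilon_0$. ∎

### 4.4 The lower bound

An algorithm's output includes values $\hat t$ and $\hat v_1$ for the blocks in items 4 and 5. Call the output *close* if

$$
|\hat t-t|+|\hat v_1-v_1|\le T/1000
$$

for some $\epsilon_0$-KKT point.

**Lemma 8.** *Let $\sigma$ and $w$ be independent and uniform. A deterministic algorithm making at most $Q$ calls to $\mathcal I(\sigma,w)$ has a close output with probability at most $1/20$.*

*Proof.* Consider the *blank run*, in which $\Theta_w$ is replaced by zero and each $h_{\sigma,w_l}$ by $h_{\sigma,0}$. This run depends only on $\sigma$. By Lemma 5, it queries an item 1 block inside $I_n$ with probability at most $1/100$.

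Fix a $\sigma$ for which it does not. The true run then agrees with the blank run unless one of the blank run's item 2 queries lies in $\operatorname{supp}\Theta_w$. These supports are disjoint, so this occurs for at most $Q\le|\mathcal W|/100$ values of $w$.

Suppose that the blank output is close for a given $w$. By Lemma 7, $\hat t\ge T/2$ and $|v_1/t|\le1$, and therefore

$$
|\hat v_1/\hat t-w_1|\le\frac{|\hat v_1-v_1|+|\hat t-t|}{\hat t}+\frac\omega2\le\frac2{1000}+\frac\omega2.
$$

This holds for at most a fraction $0.016+2/K\le3/100$ of the possible values of $w_1$. The three probabilities add up to at most $1/20$. ∎

**Theorem 2 (Lower bound).** *For every $d\ge1$ there is $c(d)>0$ with the following property. Suppose that $N$, $G/\epsilon$ and $\Delta/(\epsilon\delta)$ are all at least $1/c(d)$. Consider any randomized algorithm that makes at most*

$$
c(d)\,N\,(G/\epsilon)^d
$$

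*local oracle calls. Then there is an instance of (1), satisfying Assumption 1 and having $N$ black boxes of dimension at most $d$, on which it returns a $(\delta,\epsilon)$-solution with probability at most $1/5$.*

*For $d\ge2$, one can take $g=0$. For $d=1$, one can take $g$ to be a known nonconvex Lipschitz function.*

*Proof.* First let $d\ge2$. Take $N'=\lfloor N/N_0\rfloor$ independent random copies of $\mathcal I(\sigma,w)$. Concatenate their vectors $x_0$, and add unconstrained blocks with zero objectives to reach $N$ blocks. An $\epsilon_0$-KKT point of the whole instance restricts to an $\epsilon_0$-KKT point of each copy. With $\delta_0=TN'/2000$, a $(\delta_0,\epsilon_0)$-solution must therefore be close in at least $N'/2$ copies.

Suppose that the algorithm makes at most $N'Q/4$ calls. At most $N'/4$ copies receive more than $Q$ calls. Success thus requires at least $N'/4$ copies that are close and receive at most $Q$ calls.

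Fix one copy. Condition on the other copies and on the algorithm's random choices, and stop the algorithm if it attempts call $Q+1$ to this copy. By Lemma 8, the copy is close and receives at most $Q$ calls with probability at most $1/20$. Markov's inequality now bounds the success probability by

$$
\frac{N'/20}{N'/4}=\frac15.
$$

By averaging, the same bound holds for some fixed instance.

To match the prescribed parameters, put $\lambda=\delta/\delta_0$. Replace each objective $f_i(x_i)$ by $(\epsilon/\epsilon_0)\lambda f_i(x_i/\lambda)$, and multiply the starting point by $\lambda$. Since the constraints are homogeneous, $(\delta_0,\epsilon_0)$-solutions correspond exactly to $(\delta,\epsilon)$-solutions. The Lipschitz constants become at most $CK\epsilon$, and the gap becomes at most

$$
\frac\epsilon{\epsilon_0}\cdot\frac\delta{\delta_0}\cdot CTN'=O_d(\epsilon\delta).
$$

Choose $K=\lfloor G/(C\epsilon)\rfloor$. For sufficiently small $c(d)$, we have $K\ge200$, the gap is at most $\Delta$, and $N'Q/4\ge c(d)N(G/\epsilon)^d$.

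For $d=1$, the only two-variable blocks are the gates and item 3, and these do not depend on $(\sigma,w)$. Move their variables into block $0$ and their objectives into $g$, and pad again to $N$ blocks. By the sum rule, every $\epsilon_0$-KKT point of the merged instance is an $\epsilon_0$-KKT point of the original one. Closeness involves only univariate blocks, so the same proof applies. ∎

## 5 Conclusion

For fixed block dimension $d$, and in the parameter range of Theorem 2, computing a $(\delta,\epsilon)$-solution of (1) takes on the order of $N(G/\epsilon)^d$ evaluations, up to a factor $O_d(\log N\cdot\log^{d+1}(\Delta/(\epsilon\delta)))$. When $\Delta/(\epsilon\delta)$ is a sufficiently large constant, the bounds differ only by $O_d(\log N)$, whereas uncoupled blocks need only $O_d(N(G/\epsilon)^{d-1})$ evaluations. No assumed relation between subgradients and the trust-region radius is needed.

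These results have limits. They concern new algorithms, which take $G$ and $\Delta$ as inputs, and they do not establish a rate for the ADMM iteration of [1]. Algorithm 1 is nearly optimal in evaluations, but its coordination step may be computationally hard for general matrices. The lower bound concerns exactly feasible KKT points. We leave open the exact logarithmic factors, the case $d=1$ with convex $g$, and the optimal trade-off with a positive feasibility tolerance.
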